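# A SHORT PROOF OF BILATERAL IMPLEMENTATION IN ZERO-SUM STOPPING GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a zero-sum game in which two players may stop a scalar diffusion, and ask when time-dependent transfers make two prescribed boundaries a saddle point. The main theorem of Anonymous (2026) gives four necessary and sufficient conditions and shows that the transfers are unique. Its proof uses a local-time formula on curves, localization at parabolic corners, dynamic programming, and uniqueness theory for a parabolic Neumann problem. We prove the same theorem under the same hypotheses with none of these tools. Given the Neumann solution named in the statement, we need only the classical Itô formula. A one-sided average in the state variable yields an exact formula for the payoff of any pair of stopping times, and the conditions are read from the signs of its two terms. Uniqueness follows from one explicit barrier, quadratic in the state.

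## 1 INTRODUCTION

In a bilateral stopping contract each party has the right to end the relationship, and the final payment depends on which right is used. Game options are the standard example (Kifer, 2000). A designer who can add a time-dependent amount to each payment may try to make two given stopping rules optimal against each other.

Anonymous (2026, Theorem 1) determines when this is possible. One linear Neumann problem between the prescribed boundaries produces a candidate value and two candidate transfers. They implement the boundaries exactly when four global conditions hold, and no other transfers do so with smooth fit.

A proof must overcome two difficulties. The second derivative of the candidate may jump at the boundaries, so Itô's formula does not apply directly. In addition, the value under any competing transfers must be shown to equal the candidate. We settle each point in a few lines. Our contributions are:

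- First, we average the candidate over $[x,x+\varepsilon]$. The second derivative of the average is a difference quotient, which converges even on the boundaries. No local time or occupation estimate is needed.
- Second, we compare a competing value with the candidate through the payoff of the prescribed rules. We never derive a differential equation for that value, and we do not use the Markov property.
- Finally, we obtain both saddle inequalities and the necessity of both residual signs from a single payoff identity.

## 2 RELATED WORK

**Verification in stopping games.** Proving a saddle point from obstacle and generator signs goes back to Friedman (1973) and Bensoussan & Friedman (1974), and we use their sign argument. To cross a free boundary one usually invokes an extension of Itô's formula (Krylov, 1980, Section 2.10; Peskir, 2005), or mollifies and checks that the process spends no time on the boundary (Øksendal, 2003, Theorem 10.4.1). Cai & De Angelis (2021) review such formulas. Our Lemma 1 is an elementary statement of this known type, and the sliding (Steklov) average in its proof is a classical device. We use it because pointwise convergence removes the occupation check.

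**Inverse stopping design.** Kruse & Strack (2019) construct the implementing transfer for one player from a reflected diffusion and prove its uniqueness up to a constant. Their probabilistic treatment is the closest precedent for comparing transfers without a differential equation. The two-player theorem, the Neumann construction, and the delayed stops used for necessity come from Anonymous (2026). We use no result of that paper.

**Boundary point arguments.** Our uniqueness step is a version of the barrier argument of Hopf (1952). Bounding the distance to a maximum from below by one minus an expected discount factor appears in Klimsiak & Komorowski (2021, inequality (7.3)). Here that bound follows directly from the definition of the payoff. Table 1 compares the available routes.

Table 1: Tools used in each part of the proof.

| Task | Anonymous (2026) | Textbook alternative | This paper |
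|---|---|---|---|
| Crossing the curves | local-time formula, corner localization | mollification, occupation estimate | a difference quotient |
| Equation for a competing value | dynamic programming | strong Markov property | not needed |
| Identifying that value | Schauder uniqueness | maximum principle, Hopf's lemma | one explicit barrier |
| Necessity of residual signs | rescaled limit of delays | same | one fixed delay |
| Existence of the Neumann solution | linear Schauder theory | same | same |

## 3 PROBLEM SETUP

**Forward game.** Let $0<T<\infty$, $I=[\underline x,\bar x]$, $Q=[0,T]\times I$, and $\varrho>0$. The state starts from $X_t=x$ with $(t,x)\in Q$. Its dynamics and discounted space–time generator are

$$dX_s=\mu(s,X_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad \mathcal P=\partial_s+\mu\partial_x+A\partial_{xx}-\varrho,\quad A=\tfrac12\sigma^2. \tag{1}$$

Write $\mathbb E$ for expectation from this initial point, $e_s=e^{-\varrho(s-t)}$ for the discount factor, and $\eta$ for the first time $s\ge t$ with $X_s\notin(\underline x,\bar x)$.

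Max picks $\tau$ and Min picks $\vartheta$, both $[t,T]$-valued stopping times of $X$. Play ends at $\zeta=\tau\wedge\vartheta\wedge\eta\wedge T$. The settlement $\Phi$ is given by the first of these cases that applies:

1. if $\zeta=T$, it is $h(X_T)$;
2. if $\zeta=\eta$, it is $L(\eta,\underline x)$ or $U(\eta,\bar x)$, according to the endpoint reached;
3. if $\zeta=\tau$, it is $L(\tau,X_\tau)$;
4. otherwise it is $U(\vartheta,X_\vartheta)$.

Max maximizes, and Min minimizes,

$$J_{t,x}(\tau,\vartheta)=\mathbb E\Big[\int_t^\zeta e_s f(s,X_s)\,ds+e_\zeta\Phi\Big]. \tag{2}$$

**Inverse objective.** The functions $f,h,\ell_0,u_0$ are given, and the designer chooses transfers $\alpha,\beta$ in

$$L(s,x)=\ell_0(s,x)+\alpha(s),\qquad U(s,x)=u_0(s,x)+\beta(s). \tag{3}$$

Two curves $\underline x<b_-<b_+<\bar x$ prescribe the rules

$$\tau^*=\inf\{s\ge t:X_s\le b_-(s)\}\wedge T,\qquad \vartheta^*=\inf\{s\ge t:X_s\ge b_+(s)\}\wedge T. \tag{4}$$

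These form a saddle point if, for all $(t,x)\in Q$ and all $\tau,\vartheta$,

$$J_{t,x}(\tau,\vartheta^*)\le J_{t,x}(\tau^*,\vartheta^*)\le J_{t,x}(\tau^*,\vartheta). \tag{5}$$

The middle term is then the value of the game.

## 4 FINITE-HORIZON MOVING-BOUNDARY IMPLEMENTATION

We keep the hypotheses, construction, and implementation class of Anonymous (2026). The hypotheses are listed in Appendix A.

**The continuation value.** Let $D=\{(s,x):0\le s<T,\ b_-(s)<x<b_+(s)\}$, and let $v$ be the classical solution of

$$\mathcal Pv+f=0\ \text{ in }D,\qquad v_x=\ell_{0,x}\ \text{ on }b_-,\qquad v_x=u_{0,x}\ \text{ on }b_+,\qquad v(T,\cdot)=h\ \text{ on }[b_-(T),b_+(T)]. \tag{6}$$

**The candidate transfers.** From now on, $L$ and $U$ denote the settlements (3) with

$$\alpha(s)=(v-\ell_0)(s,b_-(s)),\qquad \beta(s)=(v-u_0)(s,b_+(s)). \tag{7}$$

The candidate value on $Q$ is

$$V=L\ \ (x\le b_-(s)),\qquad V=v\ \ (b_-(s)<x<b_+(s)),\qquad V=U\ \ (x\ge b_+(s)). \tag{8}$$

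**Definition 1** (Strict piecewise-classical implementation)**.** *A pair $(\tilde\alpha,\tilde\beta)\in C([0,T])^2$, with settlements $\tilde L,\tilde U$, implements $(b_-,b_+)$ if its game satisfies (5) and its value $\tilde V$ has the following properties. It is continuous on $Q$ and agrees with the exit and horizon settlements. For $s<T$ it is $C^{1,2}$ off the two curves, $\tilde V_x$ extends continuously across them, and*

$$\tilde V=\tilde L<\tilde U\ \ (x\le b_-(s)),\qquad \tilde L<\tilde V<\tilde U\ \ \text{in }D,\qquad \tilde L<\tilde V=\tilde U\ \ (x\ge b_+(s)). \tag{9}$$

**Theorem 1** (Bilateral implementation; Anonymous, 2026)**.** *Some transfer pair implements $(b_-,b_+)$ if and only if:*

*(i) $L<U$ on $[0,T)\times I$, and $L<v<U$ in $D$;*

*(ii) $\mathcal PL+f\le0$ for $s<T$ and $x<b_-(s)$;*

*(iii) $\mathcal PU+f\ge0$ for $s<T$ and $x>b_+(s)$;*

*(iv) at time $T$, $h=L\le U$ for $x\le b_-(T)$, $L\le U=h$ for $x\ge b_+(T)$, and $L\le h\le U$ in between.*

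*In that case (7) is the only implementing pair, its game has value $V$, and $(\tau^*,\vartheta^*)$ is a saddle point from every $(t,x)\in Q$.*

**Why the proof is short.** The difference $J-V$ is the expectation of an accumulated residual plus a settlement gap (Equation (12)). Conditions (ii) and (iii) fix the sign of the first term, and (i) and (iv) fix the sign of the second. For uniqueness, discounting forces a nonzero $|\tilde V-V|$ to peak on a curve and to decrease at least linearly into $D$. Smooth fit forbids this. Appendix A gives the complete argument.

## 5 CONCLUSION

Once the Neumann solution is given, the implementation theorem follows by applying Dynkin's formula to two functions, the candidate and a barrier. Ellipticity and Hölder regularity serve only to produce that solution. The uniqueness argument uses no time derivative or second derivative of the competing value.

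## REFERENCES

Anonymous. Recovering and certifying incentives in zero-sum stopping games. Under review for ICLR 2027, 2026.

Alain Bensoussan and Avner Friedman. Nonlinear variational inequalities and differential games with stopping times. *Journal of Functional Analysis*, 16(3):305–352, 1974.

Cheng Cai and Tiziano De Angelis. A change of variable formula with applications to multi-dimensional optimal stopping problems. *arXiv:2104.05835*, 2021.

Avner Friedman. Stochastic games and variational inequalities. *Archive for Rational Mechanics and Analysis*, 51:321–346, 1973.

Eberhard Hopf. A remark on linear elliptic differential equations of second order. *Proceedings of the American Mathematical Society*, 3:791–793, 1952.

Yuri Kifer. Game options. *Finance and Stochastics*, 4(4):443–463, 2000.

Tomasz Klimsiak and Tomasz Komorowski. Hopf type lemmas for subsolutions of integro-differential equations. *arXiv:2102.08890*, 2021.

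Thomas Kruse and Philipp Strack. An inverse optimal stopping problem for diffusion processes. *Mathematics of Operations Research*, 44(2):423–439, 2019.

Nicolai V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

Olga A. Ladyzhenskaya, Vsevolod A. Solonnikov, and Nina N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.

Bernt Øksendal. *Stochastic Differential Equations*. Springer, sixth edition, 2003.

Goran Peskir. A change-of-variable formula with local time on curves. *Journal of Theoretical Probability*, 18(3):499–535, 2005.

## A PROOF OF THE IMPLEMENTATION THEOREM

**Proof roadmap.** Lemma 1 extends Dynkin's formula to functions whose second derivative jumps. Step 1 turns it into the payoff identity, and Step 2 reads off sufficiency. Step 3 shows that every implementation coincides with the candidate. Step 4 returns to the identity for necessity.

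**Regularity and compatibility.** Fix $\gamma\in(0,1)$, and list the time exponent of each Hölder space first. The hypotheses are:

- $\mu,\sigma$ are bounded, continuous, and uniformly Lipschitz in $x$, and $\min_QA>0$;
- $\mu,A,f\in C^{\gamma/2,\gamma}(Q)$, $\ \ell_0,u_0\in C^{1+\gamma/2,2+\gamma}(Q)$, and $h\in C^{2+\gamma}(I)$;
- $b_\pm\in C^{1+\gamma/2}([0,T])$, with $\underline x<b_-<b_+<\bar x$ on $[0,T]$;
- $h'(b_-(T))=\ell_{0,x}(T,b_-(T))$ and $h'(b_+(T))=u_{0,x}(T,b_+(T))$.

The statement of Theorem 1 presupposes the solution $v$. As in the original, it comes from linear theory, in the following form (Ladyzhenskaya et al., 1968, Chapter IV, Theorem 5.3, with time reversed). Let $a,c,g\in C^{\gamma/2,\gamma}([0,T]\times[0,1])$ with $\min a>0$. Let $k\in C^{2+\gamma}([0,1])$ and $p_j\in C^{(1+\gamma)/2}([0,T])$ satisfy $k'(j)=p_j(T)$ for $j=0,1$. Then

$$u_s+au_{yy}+cu_y-\varrho u+g=0,\qquad u_y(s,j)=p_j(s),\qquad u(T,\cdot)=k$$

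has a solution in $C^{1+\gamma/2,2+\gamma}([0,T]\times[0,1])$. With $d=b_+-b_-$, the substitution $x=b_-(s)+d(s)y$ puts (6) in this form, where

$$a=\frac A{d^2},\quad c=\frac{\mu-b_-'-d'y}{d},\quad g=f,\quad k=h,\quad p_0=d\,\ell_{0,x}(\cdot,b_-),\quad p_1=d\,u_{0,x}(\cdot,b_+).$$

We use only that $v,v_s,v_x,v_{xx}$ are continuous on $\overline D$. In particular $\alpha,\beta\in C^1$, so $L,U\in C^{1,2}(Q)$.

**Lemma 1** (Dynkin's formula with a right second derivative)**.** *Let $\varphi\in C^1(Q)$. Suppose that $\varphi_x(s,\cdot)$ is Lipschitz uniformly in $s$ and has a right derivative, denoted $\varphi_{xx}$, at every $x<\bar x$. Then, for every stopping time $\zeta$ with $t\le\zeta\le\eta\wedge T$,*

$$\mathbb E\big[e_\zeta\varphi(\zeta,X_\zeta)\big]=\varphi(t,x)+\mathbb E\int_t^\zeta e_s\,\mathcal P\varphi(s,X_s)\,ds. \tag{10}$$

*Proof.* Extend $\varphi$ past each endpoint $z$ of $I$ by $\varphi(s,z+y)=2\varphi(s,z)-\varphi(s,z-y)$. This keeps $\varphi$ in $C^1$ and $\varphi_x$ Lipschitz in $x$. Put

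$$\varphi^\varepsilon(s,x)=\frac1\varepsilon\int_x^{x+\varepsilon}\varphi(s,y)\,dy,\qquad\text{so that}\qquad \varphi^\varepsilon_{xx}(s,x)=\frac{\varphi_x(s,x+\varepsilon)-\varphi_x(s,x)}{\varepsilon}.$$

The function $\varphi^\varepsilon$ is $C^{1,2}$. Itô's formula gives (10) for it, since the stochastic integral has a bounded integrand. As $\varepsilon\downarrow0$, $\varphi^\varepsilon$ and its first derivatives converge uniformly on $Q$ to those of $\varphi$. The difference quotients are uniformly bounded and converge to $\varphi_{xx}$ at every point with $x<\bar x$. Since $X_s<\bar x$ for $s<\zeta$, dominated convergence proves (10). □

***Proof of Theorem 1.***

**Step 1 (the payoff identity).** By (6) and (7), $v-L$ and $(v-L)_x$ vanish on $b_-$. Differentiating $(v-L)(s,b_-(s))=0$ shows that $(v-L)_s$ vanishes there too. The same holds for $v-U$ on $b_+$. Thus $V\in C^1(Q)$, and $V_x(s,\cdot)$ is piecewise $C^1$ with a uniformly bounded derivative, so Lemma 1 applies to $V$. With right second derivatives, its residual is

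$$R:=\mathcal PV+f=\begin{cases}\mathcal PL+f,&x<b_-(s),\\ 0,&b_-(s)\le x<b_+(s),\\ \mathcal PU+f,&x\ge b_+(s).\end{cases} \tag{11}$$

Combining (10) with (2) gives, for all $\tau$ and $\vartheta$,

$$J_{t,x}(\tau,\vartheta)-V(t,x)=\mathbb E\Big[\int_t^\zeta e_sR(s,X_s)\,ds+e_\zeta G\Big],\qquad G:=\Phi-V(\zeta,X_\zeta). \tag{12}$$

None of (i)–(iv) has been used so far.

**Step 2 (sufficiency).** Assume (i)–(iv). Condition (i) gives the partition (9) for $V$, and (iv) gives $V(T,\cdot)=h$. Hence $G=0$ at the horizon and at exit. In the remaining cases, $G=L-V\le0$ if Max stops, ties included, and $G=U-V\ge0$ if Min stops.

Against $\vartheta^*$, we have $X_s<b_+(s)$ for $s<\zeta$, so $R\le0$ along the path by (ii). Min stops only where $U=V$, so $G\le0$.

Against $\tau^*$, we have $X_s>b_-(s)$ for $s<\zeta$, so $R\ge0$ along the path by (iii), which extends to $b_+$ by continuity. Max stops only where $L=V$, so $G\ge0$.

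Equation (12) now gives

$$J_{t,x}(\tau,\vartheta^*)\le V(t,x)\le J_{t,x}(\tau^*,\vartheta).$$

Taking $(\tau,\vartheta)=(\tau^*,\vartheta^*)$ shows that this is (5) with value $V$. Step 1 supplies the regularity in Definition 1, so (7) implements the curves.

**Step 3 (uniqueness).** Let $(\tilde\alpha,\tilde\beta)$ be any implementing pair, with value $\tilde V$. We do not assume (i)–(iv). Put $w=\tilde V-V$ and $M=\max_{\overline D}|w|$.

Start from $(t,x)\in\overline D$ and let $\zeta=\tau^*\wedge\vartheta^*$. The path stays in $D$ before $\zeta$ and ends in $\overline D$, on a curve or at time $T$. At such points the competing settlement equals $\tilde V$. Since $\tilde V$ is the payoff of $(\tau^*,\vartheta^*)$, the equation

$$\varphi(t,x)=\mathbb E\Big[\int_t^\zeta e_sf(s,X_s)\,ds+e_\zeta\varphi(\zeta,X_\zeta)\Big] \tag{13}$$

holds for $\varphi=\tilde V$. It holds for $\varphi=V$ by Lemma 1, because $R=0$ in $D$. Subtracting gives $|w(t,x)|\le M\,\mathbb E e_\zeta$.

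Now take the barrier

$$q(s,x)=(T-s)\,(x-b_-(s))\,(b_+(s)-x).$$

It is positive in $D$ and vanishes at $(\zeta,X_\zeta)$. Choose $K>0$ with $|\mathcal Pq|\le\varrho K$ on $Q$. Equation (10) for $q$ gives $q(t,x)\le K\,\mathbb E\int_t^\zeta\varrho e_s\,ds=K(1-\mathbb Ee_\zeta)$. The two bounds combine to

$$M-|w|\ \ge\ \frac MK\,q\qquad\text{on }\overline D. \tag{14}$$

Suppose $M>0$, and let $|w|=M$ at $(t,z)\in\overline D$. Then $t<T$, because $\tilde V=h=V$ on the terminal edge of $\overline D$. By (14), $q(t,z)=0$, so $z$ is $b_-(t)$ or $b_+(t)$. As $x\to z$ from between the curves, (14) gives

$$\frac{|w(t,x)-w(t,z)|}{|x-z|}\ \ge\ \frac MK\,\frac{q(t,x)}{|x-z|}\ \longrightarrow\ \frac MK\,(T-t)\big(b_+(t)-b_-(t)\big)>0.$$

However, $w(t,\cdot)$ is constant on the stopping side of $z$, and $w_x$ extends continuously across the curve. By the mean value theorem the left side tends to $0$, a contradiction.

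Hence $w=0$ on $\overline D$. Evaluating on the curves gives $(\tilde\alpha,\tilde\beta)=(\alpha,\beta)$, and then $\tilde V=V$, for $s<T$. Continuity extends both equalities to $T$. (The argument also applies to the function (8) built from any other solution of (6) with the same regularity, so $v$ itself is unique.)

**Step 4 (necessity).** Suppose the curves are implemented. By Step 3, the transfers are (7) and the value is $V$. The partition (9) gives (i). It also gives $L\le V\le U$ at time $T$ by continuity, and together with $V(T,\cdot)=h$ this is (iv).

If (ii) fails, continuity gives a box $[t,t+\delta]\times[x-\delta,x+\delta]$ inside $\{(s,y):s<T,\ \underline x<y<b_-(s)\}$ on which $R>0$. Start from $(t,x)$ and set

$$\nu=\inf\{s\ge t:|X_s-x|\ge\delta\}\wedge(t+\delta).$$

Paths are continuous, so $\nu>t$. Under $(\nu,\vartheta^*)$, Max ends the game at time $\nu$ in the box, where $L=V$. Thus $G=0$, and (12) gives $J_{t,x}(\nu,\vartheta^*)>V(t,x)$, contradicting (5).

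If (iii) fails, take such a box between $b_+$ and $\bar x$ on which $R<0$. Under $(\tau^*,\nu)$, Min ends the game in the box, where $U=V$. Then (12) gives $J_{t,x}(\tau^*,\nu)<V(t,x)$, again contradicting (5). This proves (ii) and (iii) and completes the proof of Theorem 1. □
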